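# Sharp margins for FDR control with constrained p-values on composite nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi proposed testing many composite nulls with p-values maximized over those null mixtures that the empirical distribution dominates up to a margin $\epsilon$. We determine which margins control the false discovery rate (FDR), for an arbitrary family of continuous null distributions. For Chi's sequential procedure we prove $\mathrm{FDR}\le\alpha[1+(1+\ln n)/(n\epsilon)]$ for all $n$ and $\epsilon$, and we find the exact limit of the worst-case FDR. The margin can therefore be nearly of order $1/n$ instead of $1/\sqrt n$, which can raise the limiting power from 0 to 1. Chi's global procedure, in contrast, has uniform asymptotic FDR control if and only if $n\epsilon^2\to\infty$. With a randomized margin, both procedures have such control as soon as $n\epsilon/\ln n\to\infty$, even when there is no prior on the null distributions.

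## 1 Introduction

When a null hypothesis allows several distributions, its p-value is usually the largest of their tail probabilities. With many such nulls, the Benjamini–Hochberg (BH) procedure [2] can lose most of its power. One remedy is to discard large p-values, which is justified under a shape condition on their distributions [17, 18]. Another is to estimate the null mixture or its tail probabilities, with asymptotic guarantees in particular models [11, 15].

Chi [4, 5] gave a method that needs no special structure. It maximizes the tail probability only over null mixtures whose mass on certain intervals exceeds the empirical mass by at most $\epsilon$. The method has a sequential version and a global version. For finitely many null distributions with an unknown prior, and $e^{-2n\epsilon^2}\le 1/2$, Theorem 3.1 of [4] shows that the sequential version satisfies

$$\mathrm{FDR}\le\alpha+2(1+|T|)e^{-2n\epsilon^2}+E\Big[\frac{\mathbf 1\{R>0\}}{R\vee1}\Big].\tag{1.1}$$

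Here $T$ is a grid of interval endpoints and $R$ is the number of rejections. The last term need not be small when rejections are few, and the middle term is small only if $n\epsilon^2$ is large. For the global version, Theorem 3.2 of [4] gives asymptotic control for a fixed model, under $n\epsilon^2\to\infty$ and a crossing condition called Assumption A.

This article asks how large the margin really has to be. The proof of (1.1) needs the true null mixture to satisfy the constraints. Our starting point is that it is enough for a slightly smaller multiple of that mixture to satisfy them.

Section 2 describes the procedures. Section 3 removes the last term of (1.1), allows any null family, and gives a bound for every $\epsilon>0$. It then identifies the margins that work for each version. The answers differ by almost a factor of $\sqrt n$, although the two versions perform alike in the simulations of [4].

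The closest recent work is that of Gao and Roquain [9]. For a uniform null, they minimize an estimate of the null proportion over intervals and calibrate BH by an expected maximum. Our upper bound for the sequential version uses the same kind of calibration, together with the leave-one-out argument of [3]. In our setting the shape of the null distribution is also unknown, and the calibrating factor is explicit and asymptotically sharp.

Section 4 drops the prior and lets each true null have its own fixed distribution. Even the true null mixture then yields p-values that are valid only on average. For independent p-values of this kind, Barber and Samworth [1] bound the FDR of BH by $1.93\alpha$ and show that it can reach $7\alpha/6$. Constrained p-values are not independent, so that bound does not apply. We prove a finite-sample bound tending to $\alpha$ when the margin is randomized, and show that it fails for a fixed margin.

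Section 5 illustrates the power gained from small margins, and Section 6 is a short discussion. Proofs are in the Appendix.

### 1.1 Assumptions and notation

Let $\{F_\theta,\theta\in\Theta\}$ be a measurable family of continuous distributions on $\mathbb R$. The set $\Theta$ may be infinite. We observe $X_1,\dots,X_n$ and test

$$H_i:\ X_i\sim F_\theta\text{ for some }\theta\in\Theta,$$

rejecting for small values. The nested rejection regions of [4] reduce to this case when each observation is replaced by the index of the smallest region containing it.

Except in Section 4, we use the random mixture model. Independently for each $i$, with probability $a\in[0,1)$ the null $H_i$ is false and $X_i$ has a continuous distribution $G$. Otherwise $X_i\sim\int F_\theta\,\nu(d\theta)$. The prior $\nu$, as well as $a$ and $G$, is unknown. The distribution of $X_i$ is denoted by $Q$.

For a measure $h$ on $\mathbb R$, write $h(t)=h((-\infty,t])$. Put

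$$N=\sum_i\delta_{X_i},\qquad N_0=\sum_{i:\,H_i\text{ true}}\delta_{X_i},\qquad q=EN,\qquad \mu=EN_0 .$$

If $V$ of the $R$ rejected nulls are true, then $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=E[\mathrm{FDP}]$. Power is the expected fraction of false nulls that are rejected. The level $\alpha\in(0,1)$ is fixed in all limits.

## 2 Testing based on constrained p-values

Let $\mathcal C$ be the cone of measures $\int F_\theta\,c(d\theta)$, where $c$ is a finite measure on $\Theta$. Fix a nonrandom finite set $T\subset\mathbb R$. We express the margin in counts, as $K=n\epsilon>0$. The constraints on $h\in\mathcal C$ are:

- **C0.** $h(\mathbb R)\le n$.
- **C1.** $h(v)\le N(v)+K+1$ for $v\in\mathbb R$.
- **C2.** $h((u,v])\le N((u,v])+K$ for $u<v$ in $T$.

Let $B_K(t)$ be the supremum of $h(t)$ under these constraints. The *global* version imposes all of them. The *sequential* version imposes C0, C1 for $v\ge t$, and C2 for $u\ge t$. We write $B_K(t;X)$ when the sample needs to be shown.

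**Procedure 2.1.** Say that $t\in\mathbb R$ *passes* if $B_K(t)\le\alpha N(t)$. Reject $H_i$ if and only if some $t\ge X_i$ passes.

If $R>0$, there is a passing $t$ with $R=N(t)$ and $V=N_0(t)$.

**Proposition 2.1.** *The following hold for both versions.*

1. *$B_K(t)$ is nondecreasing in $t$ and in $K$.*
2. *Let $\rho\ge1$. If $h\in\mathcal C$ satisfies C0, and $h(I)\le\rho[N(I)+K]$ for each interval $I$ in C1 and C2, then $h(t)\le\rho B_K(t)$. In particular, $B_K(t)\ge(K\wedge n)F_\theta(t)$ for all $\theta$.*
3. *If samples $X$ and $X'$ differ in one coordinate, then $B_K(t;X')\le B_{K+1}(t;X)$.*
4. *For finite $\Theta$ and distinct observations, the sequential and global versions reject the same nulls as Procedures 3.1 and 3.2 of [4], respectively.*

## 3 FDR control under an unknown prior

### 3.1 Outlines

Let $\rho\ge1$ be such that $\mu/\rho$ satisfies the constraints. For the sequential version, the FDR is essentially at most $\alpha E\rho$. Since $\mu\le q$, one can bound $\rho$ through uniform order statistics, whatever the null family is. This leads to the increasing function

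$$\psi(\gamma)=\frac{\gamma}{1-e^{-\gamma}},\qquad \psi(0)=1,\quad\psi(\infty)=\infty,$$

which satisfies $\psi(\gamma)\le1+\gamma$. With $\xi$ a standard exponential variable, put

$$m=\min\{1+|T|,\,n\},\qquad b=E\,\psi\Big(\frac{\ln m+\xi}{K}\Big).$$

Given $n$, $K$ and $T$, let $\mathrm{FDR}^*_{\rm seq}$ and $\mathrm{FDR}^*_{\rm glb}$ be the suprema of the FDR of the two versions over all null families and all $\nu$, $a$ and $G$. In limits as $n\to\infty$, both $K$ and $T$ may depend on $n$.

### 3.2 Constraints imposed sequentially

**Theorem 3.1.** *For all $n\ge1$ and $\epsilon>0$, the sequential version satisfies*

$$\mathrm{FDR}\le\alpha b\le\alpha\Big(1+\frac{1+\ln m}{n\epsilon}\Big).\tag{3.1}$$

*If $e^{-2n\epsilon^2}\le1/2$, it also satisfies*

$$\mathrm{FDR}\le\alpha+(1+|T|)e^{-2n\epsilon^2}.\tag{3.2}$$

Bound (3.2) is strictly smaller than (1.1) whenever the latter applies. By (3.1), running the procedure at level $\alpha/b$ gives $\mathrm{FDR}\le\alpha$ for every sample size and every margin. The next result shows that the factor $b$ is asymptotically exact.

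**Theorem 3.2.**

1. *If $K\to\infty$ and $(\ln m)/K\to\gamma\in[0,\infty]$, then $\mathrm{FDR}^*_{\rm seq}\to\min\{1,\alpha\psi(\gamma)\}$.*
2. *$\mathrm{FDR}^*_{\rm seq}\to\alpha$ if and only if $n\epsilon/(1+\ln m)\to\infty$.*

Thus $\epsilon\gg(\ln n)/n$ suffices however fine the grid is. For a grid of $\lfloor(\ln n)^2\rfloor$ points, the size used in [4], the exact requirement is $\epsilon\gg(\ln\ln n)/n$.

### 3.3 Constraints imposed by the entire data

In the global version, a very small observation loosens constraints that affect much larger thresholds. It can thereby prevent a large set of rejections and be rejected alone. This effect vanishes in the worst case only for much larger margins.

**Theorem 3.3.**

1. *If $n\epsilon^2\to\infty$, then $\mathrm{FDR}^*_{\rm glb}\to\alpha$.*
2. *If $n\epsilon^2$ is bounded and $|T|\ge2$, then $\liminf\mathrm{FDR}^*_{\rm glb}>\alpha$. Two null distributions suffice for this.*

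Part 1 makes the FDR statement in Theorem 3.2 of [4] uniform over all models. It needs neither Assumption A, nor finiteness of $\Theta$, nor a dense grid. Part 2 holds along subsequences as well, so the condition $n\epsilon^2\to\infty$ cannot be weakened.

## 4 FDR control without a prior

Now let the set $\mathcal H_0$ of true nulls be fixed. Suppose $X_i\sim F_{\theta_i}$ independently for $i\in\mathcal H_0$, with arbitrary fixed $\theta_i$. The other observations may have any joint distribution, provided they are independent of $(X_i)_{i\in\mathcal H_0}$.

**Theorem 4.1.** *Let $k\le n$ be a positive integer. Draw $K$ uniformly from $\{k+1,\dots,2k\}$, independently of the data. Then both versions of Procedure 2.1 satisfy*

$$\mathrm{FDR}\le\alpha\Big(1+\frac{4\ln n}{k}\Big)+26k^{-1/3}.$$

The bound tends to $\alpha$ when $k/\ln n\to\infty$. By conditioning, it also holds when $\mathcal H_0$ and the $\theta_i$ are random and arbitrarily dependent, provided the above model holds given their values. This includes the random mixture model, so randomization removes the failure in Theorem 3.3 for such $k$.

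The proof uses the fact that changing one observation has no more effect on $B_K$ than changing $K$ by one. Masking one observation by noise is an idea from differential privacy; see [7] for its use in FDR control. The proof also adapts a device of [6] for heterogeneous nulls, in which a deleted observation is put back outside the rejection region.

Without randomization the conclusion fails, even for the margin $K=\sqrt{n\ln n}$ used in [4].

**Example 4.1.** Let $\sqrt n\ll K\ll n$, $n=2n'+2$ and $T=\{u_1<u_2<u_3\}$. Two false nulls are placed at $u_1$. Take intervals $J_1<J_2$ to the left of $u_1$. For $j=1,2$, let $n'$ true nulls follow $F_j$, which has mass $x_j/n'$ on $J_j$ and the rest on $(u_j,u_{j+1}]$. Here $x_1\to\alpha$ and $x_2\to2\alpha$.

Write $M_j=N(J_j)$ and $h=c_1F_1+c_2F_2$. Constraint C2 gives

$$c_j\le\bar c_j:=\frac{n'-M_j+K}{1-x_j/n'}.$$

Since $K\gg\sqrt n$, the choice $c_2=\bar c_2$, $c_1=n-\bar c_2$ satisfies all constraints with probability tending to 1. In that case, for both versions,

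$$B_K(u_1)=[nx_1+\bar c_2(x_2-x_1)]/n',$$

which is strictly decreasing in $M_2$. Choose $x_1$ so that $B_K\le\alpha$ on $J_1$, and then $x_2$ so that this expression equals $3\alpha$ when $M_2=1$.

If $(M_1,M_2)=(0,1)$, then $u_1$ passes and $\mathrm{FDP}\ge1/3$. If $(M_1,M_2)=(1,0)$, then $R=1$ or $R\ge4$, so $\mathrm{FDP}\ge1/2$. These events have limiting probabilities $2\alpha e^{-3\alpha}$ and $\alpha e^{-3\alpha}$. Hence $\liminf\mathrm{FDR}\ge\frac76\alpha e^{-3\alpha}$, which exceeds $\alpha$ for $\alpha\le0.05$. ∎

## 5 Power with small margins

By Proposition 2.1, a constrained p-value $B_K(X_i)/n$ is at least $\epsilon\wedge1$ times the unconstrained one. This limits the power when false nulls are sparse.

Let the null family be $\{\mathcal N(\theta,1):\theta\ge0\}$. Fix $\beta\in(0,1)$ and $r_0,r_1>0$, and put $\theta_j=\sqrt{2r_j\ln n}$. Let $a=n^{-\beta}$, $\nu=\delta_{\theta_0}$ and $G=\mathcal N(-\theta_1,1)$.

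**Proposition 5.1.**

1. *Suppose $(\sqrt{r_0}+\sqrt{r_1})^2>\beta$. With $K=\ln n$ and $T=\mathbb Z\cap[-\ln n,0]$, the sequential version has $\limsup\mathrm{FDR}\le\alpha$ and power tending to 1.*
2. *Suppose $r_1<\beta-1/2$. With any $K\ge\sqrt n/2$ and any $T$, both versions have power tending to 0.*

Every margin allowed in (1.1) has $K\ge\sqrt n/2$. Both parts apply, for example, when $\beta=0.8$, $r_1=0.2$ and $r_0=0.25$.

## 6 Discussion

The sequential version tolerates far smaller margins than the global one, and it has a simple exact calibration. This is a reason to prefer it. The lower bounds use models that change with $n$, so they do not rule out small margins for the global version in a particular model.

The constants in Theorem 4.1 are crude, and that bound is numerically informative only for very large $k$. We do not know whether its rate $k^{-1/3}$ is sharp. Our proofs use the fact that a feasible mixture stays feasible when scaled down. They therefore do not cover the lower bound on the total null mass that is tried in the simulations of [4].

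## Appendix

The supremum defining $B_K(t)$ can be taken over a fixed countable subset of $\mathcal C$, by separability and scaling, so it is measurable. We will use Simes' identity [16]: for the order statistics of $k$ iid uniform variables and $y\ge0$,

$$P\{U_{(j)}\le yj/k\text{ for some }j\}=y\wedge1.$$

The Poisson rate function is denoted by $\varphi(y)=y\ln y-y+1$.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent with values in $(-\infty,\infty]$. Let $Z$ be their counting measure on $\mathbb R$, and let $z=EZ$.*

1. *$E\sup_t|Z(t)-z(t)|\le4\sqrt n$, and for $r>0$,*
$$E\sup_t\frac{|Z(t)-z(t)|}{z(t)\vee r}\le\frac{20}{\sqrt r}.$$
2. *If $z$ has no atoms and $k\ge8$, then with probability at least $1-1/n$,*
$$z(I)\le(1+4k^{-1}\ln n)[Z(I)+k]\quad\text{for all intervals } I.$$

*Proof.* 1) For a left half-line $D$, symmetrization and Doob's $L^2$ inequality give

$$E\sup_{t\in D}|Z(t)-z(t)|\le4E\sqrt{Z(D)}\le4\sqrt{z(D)}.$$

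Taking $D=\mathbb R$ gives the first claim. Taking $D=\{t:z(t)\le4^jr\}$ for $j\ge0$ bounds the second expectation by $r^{-1/2}(4+\sum_{j\ge1}16\cdot2^{-j})$.

2) Assume $n\ge2$ and put $\gamma=3\ln n/(k-2)$. Since $Ee^{-\gamma Z(I)}\le e^{-\gamma z(I)/\psi(\gamma)}$, Markov's inequality gives

$$P\{z(I)>\psi(\gamma)[Z(I)+k-2]\}\le n^{-3}.$$

Cut $\mathbb R$ into at most $n$ intervals of $z$-mass at most 1. Apply this bound to the at most $n^2$ unions of consecutive pieces. Any interval $I$ contains such a union, possibly empty, of mass at least $z(I)-2$. Finally, $1\le\psi(\gamma)\le1+4k^{-1}\ln n$. ∎

The lemma applies to $N$. It also applies to $N_0$, by sending the observations of false nulls to $+\infty$.

### A.1 Proofs for Section 2

*Proof of Proposition 2.1.* Increasing $t$ or $K$ can only enlarge the feasible set, which gives 1). For 2), the measure $h/\rho$ is feasible. For 3), each count changes by at most one.

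For 4), the constraints in [4] have $h(X_j)\le N(X_j)+K$ in place of C1, either for all $j$ or for $X_j\ge t$. The function $h(\cdot)$ is continuous, and $N(\cdot)$ is constant between observations. So, given C0, imposing C1 for all $v\ge t$ is the same as imposing $h(X_j)\le N(X_j)+K$ for all $X_j>t$. Letting $t\to-\infty$ settles the global case.

In the sequential case, an extra constraint at $X_j=t$ only truncates the supremum at $N(t)+K>\alpha N(t)$. It does not change whether $t$ passes. Lastly, by 1), if $t$ passes then so does the largest observation not exceeding $t$, when there is one. Procedure 2.1 is therefore the step-up rule of [4]. ∎

### A.2 Proofs for Section 3

Let $N_{-1}=N-\delta_{X_1}$ and

$$\rho=1\vee\sup\Big\{\frac{q((u,v])}{N_{-1}((u,v])+K}:\ u\in T\cup\{-\infty\},\ v>u\Big\}.$$

**Lemma A.2.** $E\rho\le b$.

*Proof.* Let $S_k=\xi_1+\dots+\xi_k$ be sums of iid standard exponentials, and let $W=\sup_{k\ge1}S_k/(k-1+K)$. We begin with a classical line-crossing calculation (cf. [14]).

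Fix $\gamma>0$ and put $\lambda=1-e^{-\gamma}$. Then $\exp(\lambda S_k-\gamma k)$ is a martingale with mean 1. Let $\sigma$ be the first $k\ge1$ with $S_k>\psi(\gamma)(k-1+K)$. Given $\sigma=k$, the overshoot is standard exponential. Optional stopping yields

$$1\ge P(\sigma<\infty)\,e^{\gamma(K-1)}/(1-\lambda)=P\{W>\psi(\gamma)\}\,e^{\gamma K}.$$

Hence $E(W-x)_+\le E[\psi(\xi/K)-x]_+$ for $x\ge1$.

The $n$ spacings of $n-1$ uniform points are distributed as $\pi_i=\xi_i/S_n$. The vector $\pi$ is independent of $S_n$, so $E[S_k\mid\pi]=n(\pi_1+\dots+\pi_k)$. Thus

$$W':=\max_{k\le n}\frac{n(\pi_1+\dots+\pi_k)}{k-1+K}\le E[W\mid\pi],$$

and Jensen's inequality gives $E(W'-x)_+\le E(W-x)_+$.

The points $Q(X_2),\dots,Q(X_n)$ are iid uniform. If $N_{-1}((u,v])=k-1$, then at most $k-1$ of them lie in $(Q(u),Q(v))$. This gives two bounds on the supremum in $\rho$.

- For fixed $u$, shift the points by $-Q(u)$ modulo 1. Then $Q((u,v])$ is at most the sum of the first $k$ spacings of the shifted points. This gives a maximum of $1+|T|$ variables distributed as $W'$.
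- Without shifting, $Q((u,v])$ is at most a sum of $k$ cyclically consecutive spacings. By exchangeability, this gives a maximum of $n$ variables distributed as $W'$.

Take $x=\psi(K^{-1}\ln m)$. By the lack of memory of $\xi$,

$$E\rho\le x+mE[\psi(\xi/K)-x]_+=b.\qquad∎$$

*Proof of Theorem 3.1.* Let $X^0$ be the sample with $X_1$ moved to $-\infty$, where it is counted in every left half-line and in no bounded interval. Let $D$ be the union of $(-\infty,t]$ over all $t$ that pass for $X^0$. Let $R^0$ be the largest value of $N_{-1}(t)+1$ over these $t$, or 1 if there are none. Both depend only on $X_2,\dots,X_n$.

For $t\ge X_1$, the count $N(t)$ and the sequential constraints at $t$ are the same for $X$ and $X^0$. Hence $H_1$ is rejected if and only if $X_1\in D$, and in that case $R=R^0$. By exchangeability and independence,

$$\mathrm{FDR}=nE\big[\mathbf 1\{H_1\text{ true},\,X_1\in D\}/R^0\big]=E[\mu(D)/R^0].$$

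Since $\mu\le q$, the measure $\mu/\rho$ is feasible for $X^0$. Every $t$ passing for $X^0$ therefore has $\mu(t)\le\rho\alpha R^0$. So $\mu(D)\le\rho\alpha R^0$, and Lemma A.2 gives (3.1).

For (3.2), let $\Gamma$ be the event that $\mu$ satisfies all the global constraints. By [13], a uniform empirical distribution function falls below the identity by more than $\epsilon$ with probability at most $e^{-2n\epsilon^2}$, provided this number is at most $1/2$. Apply this to $Q(X_i)-Q(u)$ modulo 1, for each $u\in T\cup\{-\infty\}$. As in [4], we get $P(\Gamma^c)\le(1+|T|)e^{-2n\epsilon^2}$.

On $\Gamma\cap\{X_1\in D\}$, every passing $t\ge X_1$ has $\mu(t)\le\alpha R^0$, so $\mu(D)\le\alpha R^0$. Consequently

$$E[\mathrm{FDP};\Gamma]\le E[\mu(D)/R^0;\ \mu(D)\le\alpha R^0]\le\alpha.\qquad∎$$

*Proof of Theorem 3.2.* The upper bounds follow from (3.1). For the lower bounds, take a single null distribution $F$ and $a=0$, so that $\mathrm{FDR}=P(R>0)$. Since $B_K\le nF$, there is a rejection on the event

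$$\mathcal S=\{nF(X_{(j)})\le\alpha j\text{ for some }j\},$$

which has probability $\alpha$. This settles 1) for $\gamma=0$, and sufficiency in 2).

Let $\gamma>0$. We use an argument of Erdős–Rényi type [8]. Fix $\gamma'\in(0,\gamma)$ and put

$$x=\psi(\gamma'),\qquad \ell=\frac K{1/x-e^{-\gamma'}},\qquad J=\min\{|T|-1,\lfloor n/(2\ell)\rfloor\}.$$

Then $\ell\to\infty$, $\ell=O(\ln n)$ and $\ln J\ge\ln m-O(\ln K)$. Take $t_0<\dots<t_J$ in $T$, and choose $F$ with $F(t_j)=1/2+j\ell/n$. Stirling's formula gives

$$P\{N((t_{j-1},t_j])\le\ell e^{-\gamma'}\}\ge\exp\{-\ell\varphi(e^{-\gamma'})-o(\ell)\}=e^{-\gamma'K-o(K)}.$$

Multiplied by $J$, this tends to infinity. Multinomial counts are negatively associated [10], so the probability that all $J$ counts exceed $\ell e^{-\gamma'}$ is at most the product of the individual probabilities. It therefore tends to 0.

When some count is at most $\ell e^{-\gamma'}=\ell/x-K$, constraint C2 gives $B_K(t)\le nF(t)/x$ for $t\le t_0$. Fix $\alpha'<\min\{1,\alpha x\}$. There is then a rejection whenever $F(X_{(j)})\le\alpha'j/n$ for some $j\le n/2$. By Simes' identity and the Glivenko–Cantelli theorem, this last event has probability $\alpha'-o(1)$. Letting $\alpha'$ and $\gamma'$ increase to their upper limits proves 1).

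For necessity in 2), by 1) and passage to subsequences, it remains to treat $K\le K_0$ with $K_0$ constant. Put $z=2(K_0+2)$ and $y_j=nF(X_{(j)})$. The event $\{\alpha<y_1\le2\alpha,\ y_2>z\}$ has limiting probability $\alpha e^{-z}$. On it, C1 at a point $v$ with $nF(v)=z$ gives $B_K(X_{(1)})\le y_1/2\le\alpha$, so $R>0$.

Given this event, Simes' identity shows that with probability $1-\alpha$,

$$y_{j+1}>z+(n-z)\frac{\alpha j}{n-1}\ge\alpha(j+1),\qquad j=1,\dots,n-1,$$

in which case $\mathcal S$ fails. Thus $\liminf\mathrm{FDR}\ge\alpha+(1-\alpha)\alpha e^{-z}$. ∎

*Proof of Theorem 3.3, part 1.* The event $\mathcal S$ above shows that $\mathrm{FDR}^*_{\rm glb}\ge\alpha$. For the upper bound, take any sequence of models. We may assume $K\le n$, since all $K\ge n$ give the same procedure.

By Lemma A.1, there is a sequence $\omega\to0$ for which

$$\Gamma=\{|N(I)-q(I)|+|N_0(I)-\mu(I)|\le\omega K\text{ for all intervals }I\}$$

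has probability tending to 1. Choose $t_0$ with $q(t_0)=K/2$. Fix $\eta\in(0,1)$ and put

$$\Lambda=\{t\ge t_0:\mu(t)\ge\eta q(t)\}.$$

Let $A_K$ be the set of samples for which some $t\in\Lambda$ passes at margin $K$. Define $A_{K+1}$ in the same way, with the same $\Lambda$.

*Step 1: some $t\ge t_0$ passes.* Choose such a $t$ with $R=N(t)$. On $\Gamma$ the measure $\mu$ is feasible, so $\mu(t)\le\alpha N(t)$. Also $\mathrm{FDP}=\mu(t)/q(t)+O(\omega)$. This is at most $\alpha+O(\omega)$, and at most $\eta+O(\omega)$ if $t\notin\Lambda$. This case therefore contributes at most $\alpha P(X\in A_K)+\eta+o(1)$ to the FDR.

*Step 2: no $t\ge t_0$ passes.* For large $n$, the event $\Gamma$ implies

$$\Gamma'=\{N_{-1}(t_0)\le K-1,\ \ \mu(I)\le N_{-1}(I)+K\text{ for all intervals }I\}.$$

Fix $X_2,\dots,X_n$ satisfying $\Gamma'$. Let $X^x$ be the sample with $X_1=x$, and let $R_x$ be its number of rejections. Let $S$ be the set of $x$ for which $H_1$ is rejected and no $t\ge t_0$ passes. Then $S\subset(-\infty,t_0)$.

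We claim that $R_x\ge R_y$ for $x<y$ in $S$. Take $t\in[y,t_0)$ that passes for $X^y$ with count $R_y$, and note that $R_y\le K$. Suppose $t$ does not pass for $X^x$. After scaling down, there is an $h$ feasible for $X^x$ with $\alpha R_y<h(t)\le K$.

An interval containing $x$ but not $y$ lies in $(-\infty,t]$, so its $h$-mass is at most $K$. Every other interval has at least as large a count for $X^y$ as for $X^x$. So $h$ is feasible for $X^y$, contradicting the choice of $t$. This proves the claim.

Since $\mu$ is feasible for $X^y$, for each $y\in S$ we get

$$\int_{S\cap(-\infty,y]}\frac{\mu(dx)}{R_x}\le\frac{\mu(y)}{R_y}\le\alpha.$$

Hence $\int_SR_x^{-1}\mu(dx)\le\alpha\mathbf 1\{S\ne\emptyset\}$.

If $X\in A_{K+1}$, then by Proposition 2.1(3) some $t\ge t_0$ passes at margin $K$ for every $X^x$ with $x<t_0$. In that case $S=\emptyset$. By exchangeability, the second case contributes at most $\alpha P(X\notin A_{K+1})+o(1)$. Altogether,

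$$\mathrm{FDR}\le\alpha+\eta+\alpha[P(X\in A_K)-P(X\in A_{K+1})]+o(1).\tag{A.1}$$

*Step 3: the difference in (A.1) tends to 0.* Choose $\delta$ with $\delta K\to\infty$ and $\delta\sqrt n\to0$. Form $X'$ by replacing each observation of a true null, independently with probability $\delta$, by a new draw from $Q$. The $X_i'$ are iid with a law $Q'$ satisfying $|dQ'/dQ-1|\le\delta$.

The Kullback–Leibler divergence between the laws of $X'$ and $X$ is at most $n\delta^2\to0$. By Pinsker's inequality, it suffices to prove

$$P(X\in A_K,\ X'\notin A_{K+1})\to0.\tag{A.2}$$

Condition on the data and on which nulls are true, with $\Gamma$ holding and $X\in A_K$. Let $t\in\Lambda$ pass, and put $y=q(t)\ge K/2$. For large $n$, $N(t)\le2y$.

Given C0, constraint C1 reduces to its left limits at the observations. So there are finitely many constraints $h(I_l)\le N(I_l)+\kappa_l$, where $\kappa_l\in\{K,K+1\}$, except that C0 has $I_l=\mathbb R$ and $\kappa_l=0$. All right-hand sides are at least $K$.

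Since $h=0$ is strictly feasible, Lagrange duality [12, §8.6] provides $\lambda_l\ge0$ such that $g=\sum_l\lambda_l\mathbf 1_{I_l}$ satisfies

$$h(t)\le\int g\,dh\ \text{ for all }h\in\mathcal C,\qquad B_K(t)=\sum_l\lambda_l[N(I_l)+\kappa_l].$$

In particular, $\lambda:=\sum_l\lambda_l\le2y/K$. Put

$$f=g-\alpha\mathbf 1_{(-\infty,t]},\qquad \Delta=\sum_i[f(X_i')-f(X_i)].$$

Let $N'$ be the counting measure of $X'$. Any $h$ feasible for $X'$ at margin $K+1$ has $h(I_l)\le N'(I_l)+\kappa_l+1$. Since $t$ passes for $X$, this gives

$$B_{K+1}(t;X')-\alpha N'(t)\le\lambda+\Delta.\tag{A.3}$$

On $\Gamma$, both $|\int f\,d(N-q)|$ and $|\int f\,d(N_0-\mu)|$ are at most $(\lambda+1)\omega K\le4\omega y$. Moreover,

$$\int f\,dN\le0,\qquad \int f\,d\mu\ge(1-\alpha)\mu(t)\ge(1-\alpha)\eta y.$$

The conditional mean of $\Delta$ therefore satisfies

$$E\Delta=\delta\Big[\frac{N_0(\mathbb R)}n\int f\,dq-\int f\,dN_0\Big]\le-\delta y\,[(1-\alpha)\eta-8\omega].$$

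Next, $|f|\le2y/K$. Using $|f|\le g+\alpha\mathbf 1_{(-\infty,t]}$, we also have $\int|f|\,dN\le4y$ and, for large $n$, $\int|f|\,dq\le5y$. Hence

$$\operatorname{Var}\Delta\le2\delta\int f^2\,d(N+q)\le36\,\delta y^2/K.$$

Since $\lambda=o(\delta y)$, Chebyshev's inequality shows that the right side of (A.3) is positive with conditional probability $O(1/(\delta K))$, uniformly in the conditioning. This proves (A.2). Letting $\eta\to0$ in (A.1) finishes the proof. ∎

*Proof of Theorem 3.3, part 2.* We may pass to subsequences. If $K$ is bounded, the last example in the proof of Theorem 3.2 applies to the global version as well. So let $K\to\infty$ with $K\le C\sqrt n$. Put $w=K^2/(4C^2)$ and assume $w/n\to\kappa\in[0,1/4]$.

*Step 1: the model.* Fix $0<s<s'<1$ with $\varphi(s)<\varphi(1/\alpha)$, and put $\beta=\alpha s'$. Let $\ell$ be a large constant, chosen at the end. Set

$$p=\frac{K+1-\ell+s\ell}{(\alpha-\beta)w},\qquad d=\lim\frac1{p\sqrt w}=\frac{\alpha-\beta}{2C}.$$

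Let $u<v$ be the two smallest points of $T$. Take adjacent intervals $J_1<\dots<J_6=(u,v]$. Define three measures, each uniform within each interval, with the following masses.

| | $J_1$ | $J_2$ | $J_3$ | $J_4$ | $J_5$ | $J_6$ |
|---|---|---|---|---|---|---|
| $\mu$ | $\ell$ | 0 | 0 | $\beta w$ | 0 | $n-\ell-\sqrt K-w$ |
| $q-\mu$ | 0 | 0 | $\sqrt K$ | $(\sqrt\alpha-\beta)w$ | $(1-\sqrt\alpha)w$ | 0 |
| $F_2$ | 0 | $p$ | 0 | $1-p$ | 0 | 0 |

The null distributions are $F_1=\mu/\mu(\mathbb R)$ and $F_2$, and the prior is concentrated on $F_1$. The second row determines $a$ and $G$.

*Step 2: the value of $B_K(u)$.* Write $h=c_1\mu+c_2F_2$ and $M=N(J_1)$. Constraint C2 is equivalent to

$$c_1\le\hat c:=\frac{N(J_6)+K}{\mu(J_6)}=1+O_P(n^{-1/2}).$$

At the right end of $J_2$, constraint C1 reads $c_1\ell+c_2p\le M+K+1$. Let $h^*$ have $c_1=\hat c-w^{-2/3}$ and attain equality in this constraint. Its second coefficient is

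$$c_2=(\alpha-\beta)w+d\sqrt w\,(M-s\ell)+o_P(\sqrt w).$$

We check that $h^*$ is feasible with probability tending to 1.

- On $J_1\cup J_2\cup J_3$, C1 follows from $c_1\ell\le K$ and the choice of $c_2$.
- For $t\in J_4$, put $y=q(t)-\ell-\sqrt K$. By Lemma A.1 with $r=\sqrt K$, uniformly in such $t$,
$$h^*(t)=M+K+1+(\sqrt\alpha+o_P(1))y,\qquad N(t)=(1+o_P(1))(\sqrt K+y).\tag{A.4}$$
So C1 holds on $J_4$. It also holds on $J_5$, where $h^*(t)$ is constant.
- Lemma A.1 with $r=w^{3/2}$, together with $|\hat c-1|\mu(t)\le O_P(1)\sqrt{\mu(t)}$, gives
$$|\hat c\mu(t)-N_0(t)|\le O_P(w^{-3/4})\,[\mu(t)\vee w^{3/2}]$$
uniformly in $t$. Hence $c_1\mu(t)\le N_0(t)+o_P(w)$. The number of false nulls exceeds $c_2$ by $(1-\alpha+o_P(1))w$. Thus $h^*(t)\le N(t)$ for $t\ge u$, which gives C0 and the rest of C1.

Because $\beta w>\ell/p$ for large $n$, the two constraints on $c_1$ and $c_2$ at the start of this step imply $B_K(u)\le h^*(u)+O(w^{1/3})$.

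Put $\zeta=[N(u)-q(u)]/\sqrt w$. Since $N(J_6)=n-N(u)$, we obtain

$$Z:=\frac{\alpha N(u)-B_K(u)}{\sqrt w}=\alpha\zeta+\frac{\beta\kappa}{1-\kappa}(\zeta-2C)-d(M-s\ell)+o_P(1).$$

Thus $(Z,M)$ converges in law to $(Y-d(\Pi-s\ell),\Pi)$. Here $\Pi$ is Poisson with mean $\ell$, and $Y$ is an independent nondegenerate normal variable whose law does not depend on $\ell$.

*Step 3: the FDR.* If $Z\ge0$, then $u$ passes. All observations above $u$ belong to true nulls, so $\mathrm{FDP}\ge N_0(u)/N(u)=\beta+o_P(1)$.

Suppose $Z<0$. Outside an event of vanishing probability, no point to the right of $J_1$ passes, for the following reasons.

- On $J_2\cup J_3$, we have $h^*(t)\ge K$ and $N(t)=O_P(\sqrt K)$.
- On $J_4$, (A.4) gives $h^*(t)>\alpha N(t)$.
- On $J_5$, we have $B_K(t)=B_K(u)$ and $N(t)\le N(u)$.
- For $t>u$, apply Lemma A.1 with $r=w^{1/4}$ to the observations above $u$. It gives $c_1\mu((u,t])-\alpha N((u,t])\ge-w^{1/4}$ for all such $t$. Hence $h^*(t)-\alpha N(t)\ge-Z\sqrt w-O(w^{1/3})$. This suffices because the limit law of $Z$ is continuous.

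In this case $\mathrm{FDP}=1$ whenever an observation in $J_1$ passes. On $J_1$ we have $B_K(t)\le\hat c\mu(t)$. Given $M$ and $N(u)$, the $M$ observations in $J_1$ are iid uniform. By Simes' identity, one of them passes with conditional probability at least $\min\{1,\alpha M/(\hat c\ell)\}$.

With $A=\{Y\ge d(\Pi-s\ell)\}$, it follows that

$$\begin{aligned}\liminf\mathrm{FDR}&\ge\beta P(A)+E[\min\{1,\alpha\Pi/\ell\};A^c]\\&\ge\alpha+\alpha E[s'-\Pi/\ell;A]-E(\alpha\Pi/\ell-1)_+\\&\ge\alpha+\alpha(s'-s)P(Y\ge0)P(\Pi\le s\ell)\\&\qquad-\alpha P\{Y\ge d(s'-s)\ell\}-\alpha P(\Pi+1>\ell/\alpha).\end{aligned}$$

As $\ell\to\infty$, the three terms after $\alpha$ have sizes $e^{-\ell\varphi(s)+o(\ell)}$, at most $e^{-c\ell^2}$ for some $c>0$, and $e^{-\ell\varphi(1/\alpha)+o(\ell)}$. The first dominates by the choice of $s$. So a large fixed $\ell$ gives $\liminf\mathrm{FDR}>\alpha$. ∎

### A.3 Proofs for Section 4

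*Proof of Theorem 4.1.* Condition on the observations of the false nulls. Now $\mu=\sum_{i\in\mathcal H_0}F_{\theta_i}$, which belongs to $\mathcal C$ and satisfies C0. Put

$$x=k^{-1/3},\qquad r=k^{2/3},\qquad\alpha_1=\alpha(1+4k^{-1}\ln n).$$

We may assume $x<1/26$ and $\alpha_1<1$, since otherwise there is nothing to prove.

Let $\Gamma$ be the event of Lemma A.1(2) for $N_0$. By Proposition 2.1(2), on $\Gamma$ every $t$ that passes at a margin of at least $k$ satisfies

$$\mu(t)\le\alpha_1N(t).\tag{A.5}$$

Let $R_j$ be the number of rejections at margin $j$. We first fix $K=j\in\{k+1,\dots,2k\}$.

*Step 1: more than $r$ rejections.* On $\Gamma\cap\{R_j>r\}$, take a passing $t$ with $N(t)=R_j$. Then $N(t)\ge\mu(t)\vee r$, so

$$\mathrm{FDP}\le\alpha_1+\sup_v\frac{|N_0(v)-\mu(v)|}{\mu(v)\vee r}.$$

By Lemma A.1(1), this event contributes at most $\alpha_1P(R_j>r)+20x$.

*Step 2: at most $r$ rejections.* Let $D=\{t:F_\theta(t)\le x\text{ for all }\theta\}$. This is a left half-line, possibly empty, and $P(X_i\in D)\le x$ for $i\in\mathcal H_0$. By Proposition 2.1(2), for any sample and any margin $l\ge k$, the inequality $B_l(t)\le r$ forces $t\in D$.

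Let $L_l$ be the largest value of $N(t)+1$ over those $t$ with

$$N(t)+1\le r,\qquad B_l(t;X)\le\alpha[N(t)+1],$$

and let $L_l=1$ if there is no such $t$. Then $1\le L_l\le r$, and $L_l$ is nonincreasing in $l$.

For $i\in\mathcal H_0$, let $X^i$ be the sample with $X_i$ replaced by an independent copy $X_i'$. Let $R^i$ be its number of rejections at margin $j$. Let $E_i$ be the event that $X^i$ satisfies $\Gamma$, leads to rejection of $H_i$, and has $R^i\le r$.

Since $X_i$ is independent of $X^i$, the contribution of $\Gamma\cap\{R_j\le r\}$ is

$$\sum_{i\in\mathcal H_0}E[1/R^i;E_i]\le\frac1{1-x}\sum_{i\in\mathcal H_0}E[1/R^i;\ E_i,\ X_i\notin D].\tag{A.6}$$

On $E_i\cap\{X_i\notin D\}$, take $t\ge X_i'$ that passes for $X^i$ with count $R^i$. Then $t\in D$, so $t<X_i$ and $R^i=N(t)+1$. Proposition 2.1(3) has three consequences.

- We have $B_{j-1}(t;X)\le\alpha R^i$, so $R^i\le L_{j-1}$. By (A.5) for $X^i$, $\mu(X_i')\le\alpha_1L_{j-1}$.
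- We have $R^i\ge L_{j+1}$. Otherwise a point $t'$ attaining $L_{j+1}$ lies in $D$ and exceeds $t$. Its count in $X^i$ is then $N(t')+1>R^i$, and it passes for $X^i$, a contradiction.
- We have $R_{j+1}\le r$. Otherwise some $t'>t$ with $N(t')>r$ passes for $X$ at margin $j+1$. Its count in $X^i$ is at least $N(t')$, so it passes for $X^i$ at margin $j$, again a contradiction.

For every $y\ge0$,

$$\sum_{i\in\mathcal H_0}P\{\mu(X_i')\le y\}=\mu(\{v:\mu(v)\le y\})\le y.$$

Conditioning on $X$, we find that (A.6) is at most

$$\frac{\alpha_1}{1-x}E\Big[\frac{L_{j-1}}{L_{j+1}};\,R_{j+1}\le r\Big]\le\frac{\alpha_1}{1-x}\big[P(R_{j+1}\le r)+E(L_{j-1}-L_{j+1})\big].$$

*Step 3: averaging.* By the two steps, the FDR at margin $j$ is at most

$$\frac1n+20x+\frac{\alpha_1}{1-x}\big[1+P(R_j>r)-P(R_{j+1}>r)+E(L_{j-1}-L_{j+1})\big].$$

The differences telescope over $j=k+1,\dots,2k$. The average of the bracket is therefore at most $1+(1+2r)/k\le1+3x$. Since $1/n\le x$, $\alpha_1<1$ and $(1+3x)/(1-x)\le1+5x$, the FDR is at most $\alpha_1+26x$. ∎

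### A.4 Proofs for Section 5

*Proof of Proposition 5.1.* Let $\Phi$ be the standard normal distribution function.

1) The FDR claim follows from (3.1). Put $t=\lceil-\theta_1+(\ln n)^{1/4}\rceil$, so that $G(t)\to1$. For large $n$, both $t$ and $t+1$ lie in $T$.

Since $\Phi(y)/\Phi(y+1)\to0$ as $y\to-\infty$, eventually $F_\theta(t)\le F_\theta((t,t+1])$ for all $\theta\ge0$. By C2, $B_K(t)\le N((t,t+1])+K$. The mean of the right side is at most

$$na[1-G(t)]+n^{1-(\sqrt{r_0}+\sqrt{r_1})^2+o(1)}+K=o(na).$$

On the other hand, $N(t)\ge(1-o_P(1))na$. So $t$ passes with probability tending to 1, and the power tends to 1.

2) Put $t_-=-\theta_1-(\ln n)^{1/4}$. For $t\ge t_-$, Proposition 2.1(2) gives

$$B_K(t)\ge\tfrac12\sqrt n\,\Phi(t_-)=n^{1/2-r_1-o(1)}\gg na.$$

Lemma A.1(2) with $k=\sqrt n/2$ gives $\mu(t)\le(1+o(1))B_K(t)$ for all $t$, with probability tending to 1. Lemma A.1(1) with $r=na$ gives $N(t)\le(1+o_P(1))[\mu(t)+na]$ uniformly in $t$. So, with probability tending to 1, no $t\ge t_-$ passes. Since $G(t_-)\to0$, the power tends to 0. ∎
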